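\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,booktabs,palatino}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}
\setlist[enumerate,1]{label=\textbf{(\arabic*)}}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{exam}{Example}

\newcommand{\D}{\operatorname{D}}
\newcommand{\Cor}{\operatorname{Cor}}
\newcommand{\LD}{\mathcal{L}_{\D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CB}{C_{\Box}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\ext}[1]{\llbracket #1\rrbracket}
\newcommand{\eps}{\varepsilon}
\renewcommand{\emptyset}{\varnothing}

\title{Introspective distributed belief:\\ existence and exact modal depth under bounded error}
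\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed belief is introspective, but it collapses when the agents disagree. Its cautious and bold variants do not collapse, but they are not KD45 modalities. This paper determines when a group can have both consistency and introspection, and at what cost. It considers $n\geq 2$ KD45 agents, and all relational notions of group belief that are defined on frames and determined by the distributed beliefs of subgroups. If all agents may be mistaken, no such notion is KD45 and agrees with distributed belief whenever the latter is consistent. If at every world at most $f$ agents are mistaken, with $1\leq f<n$, then there is one, called \emph{lucid} distributed belief, and it also accepts whatever $f+1$ agents believe. The main result is that the least modal depth of a notion with these three properties is exactly $\binom{n}{f}+1$, whereas depth one suffices without introspection. Moreover, no notion with these properties is invariant under a non-trivial renaming of the agents.
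\end{abstract}

\section{Introduction}

In epistemic logic \citep{Hintikka1962,FHMV1995}, belief is commonly taken to be a KD45 modality: it is closed under consequence, consistent, and both positively and negatively introspective. The same framework offers several notions of belief for groups. Among them, \emph{distributed belief} describes what follows from the members' beliefs taken together, and it is interpreted by the intersection of their accessibility relations.

The distributed knowledge of S5 agents is again an S5 modality, so a group can be treated as one more knower. For belief this fails, and not only in the distributed case. The standard group notions each lose part of KD45 \citep{AW2021}; common belief, for example, loses negative introspection (its exact logic is given by \citealp{Agotnes2025}). What distributed belief loses is consistency: one disagreement between two members makes the group believe everything.

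\citet{LVA2024} address this collapse by means of maximally consistent subgroups. A group has \emph{cautious} distributed belief in what all these subgroups believe distributively, and \emph{bold} distributed belief in what at least one of them does. Neither notion lets consistent agents arrive at a contradiction. Still, as those authors show, neither is `proper' belief. The first loses both forms of introspection, and the second is not a normal modality. This leaves open the question behind their proposal. Is there \emph{any} way of repairing distributed belief whose outcome is belief?

\smallskip

This paper answers the question for all notions that assign an accessibility relation to each frame and that \emph{supervene} on distributed belief: whether the group believes $p$ is settled by what its subgroups believe distributively, higher-order beliefs included. Definability is not assumed. Call such a notion \emph{proper} if it is KD45, and \emph{conservative} if it agrees with distributed belief whenever the latter is consistent. For $n\geq2$ KD45 agents, the answer has three parts.

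First, on the class of all KD45 frames no notion is proper and conservative. Moreover, a proper notion that accepts what everybody believes follows one fixed agent on all finite reflexive frames (Theorem~\ref{thm:all}).

Second, the only obstacle is the possibility that \emph{all} members are mistaken at once. The paper introduces \emph{lucid} distributed belief, in which subgroups are consulted in turn and each one takes into account that its predecessors have had nothing to say. For a suitable order, this notion is conservative and fully introspective on all KD45 frames. At any world where at most $f<n$ agents are mistaken, it is also consistent and it accepts whatever $f+1$ agents believe (Theorem~\ref{thm:lucid} and Corollary~\ref{cor:star}). The quota $f+1$ is the least one that guarantees truth.

Third, and this is the main result, the repair necessarily depends on beliefs of very high order. Take the frames in which at most $f$ agents are mistaken at each world, with $1\leq f<n$. The least modal depth of a proper and conservative notion that respects the quota $f+1$ is exactly
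\[
  \binom{n}{f}+1
\]
(Theorem~\ref{thm:depth}, which also covers assumptions on errors that are not given by a threshold). Without introspection, depth one is enough. For instance, take eleven agents of whom a majority is always correct. They have a proper and conservative group belief that follows the majority, but every formula defining it nests at least $463$ modalities. The proof extracts from an arbitrary notion a ranking of the subgroups of size $n-f$, so it also shows that no such notion treats two agents alike (Corollary~\ref{cor:symmetry}).

\smallskip

Consistent variants of distributed belief have also been studied by \citet{Herzig2020}, who use belief bases, and by \citet{Liau2005}, who ranks the agents and discards those in conflict with more reliable ones. The latter is the closest relative of lucid distributed belief. The difference is that Liau's operators have modal depth one, whereas here the outcome of each consistency test is fed into the next, much as in the muddy children puzzle \citep{FHMV1995}. \citet{EG2017} prove Arrow-style theorems on the aggregation of relations. These assume that each edge is decided independently of the others, a condition that cautious distributed belief already violates and that is not used here. Finally, the lower bound borrows the idea of a chain of indistinguishable situations from the bound of $f+1$ rounds for fault-tolerant agreement \citep{FL1982}. Here each link of the chain uses up a \emph{set} of agents rather than one agent, which is why the bound can be exponential.

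\medskip\noindent\textbf{Outline}\, Section~\ref{sec:basic} fixes the framework and says what counts as a notion of group belief. Section~\ref{sec:all} deals with arbitrary KD45 frames. Section~\ref{sec:lucid} presents lucid distributed belief and compares it with the cautious notion. Section~\ref{sec:depth} proves the main result, and Section~\ref{sec:end} concludes. Two verifications are left to the appendix.

\section{Basic definitions}\label{sec:basic}

Let $A$ be a set of $n\geq2$ agents, and fix an atom $p$ from a countable set of atoms. A \emph{group} is a non-empty subset of $A$. The group whose beliefs are to be defined is $A$ itself.

\begin{defi}[Frame, model]
A \emph{frame} is a pair $F=\langle W,R\rangle$ with $W\neq\emptyset$ and with a serial, transitive and Euclidean relation $R_a$ on $W$ for each $a\in A$. A \emph{model} adds a valuation. The \emph{conjecture sets} at $w$ of an agent $a$ and of a group $H$ are $C_a(w):=\set{u\mid wR_au}$ and $C_H(w):=\bigcap_{a\in H}C_a(w)$.
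\end{defi}

Thus all frames in this text are KD45 frames, and $u\in C_H(w)$ implies $C_H(u)=C_H(w)$. The language $\LD$ has the atoms, $\top$, the Boolean operators and a modality $\D_H$ for each group $H$. Writing $\ext{\varphi}$ for the set of worlds where $\varphi$ holds,
\[
  \M,w\vDash \D_H\varphi \qquad\text{iff}\qquad C_H(w)\subseteq\ext{\varphi}.
\]
A group $H$ is \emph{consistent} at $w$ if $C_H(w)\neq\emptyset$. Cautious distributed belief $\D^\forall_A\varphi$ (bold distributed belief $\D^\exists_A\varphi$) holds at $w$ if $\D_H\varphi$ holds for every (some) group $H$ that is maximal among those consistent at $w$. Both are definable in $\LD$ with modal depth one \citep{LVA2024}.

Write $w\equiv_d w'$ when two worlds, possibly of different models, satisfy the same formulas of modal depth at most $d$. For sets of worlds, write $X\approx_d Y$ when each member of either set is $\equiv_d$ to some member of the other. The following standard observation will be used without mention: if $w$ and $w'$ agree on atoms and $C_H(w)\approx_d C_H(w')$ for all $H$, then $w\equiv_{d+1}w'$.

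\smallskip

Next come the assumptions on who can be wrong.

\begin{defi}[Correctness, quorums]
Agent $a$ is \emph{correct} at $w$ if $w\in C_a(w)$, and \emph{mistaken} otherwise. The set of agents correct at $w$ is $\Cor(w)$. A \emph{quorum system} $\Q$ is a family of at least two groups, called \emph{quorums}, none of which includes another. A \emph{$\Q$-frame} is a frame in which $\Cor(w)$ includes a quorum for every $w$. For $1\leq f<n$, the system $\Q_f$ consists of all groups of size $n-f$, and its frames are called \emph{$f$-frames}.
\end{defi}

Quorums need not intersect, and the correct quorum may vary from world to world. The $f$-frames are those in which at most $f$ agents are mistaken at each world.

\begin{defi}[Notion of group belief, depth]\label{def:notion}
A \emph{notion} $\Box$ on a class $\mathbf{K}$ of frames assigns to each frame in $\mathbf{K}$ a function $\CB:W\to\wp(W)$, with $\M,w\vDash\Box\varphi$ iff $\CB(w)\subseteq\ext{\varphi}$, subject to the following condition.
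\begin{quote}
\textbf{Supervenience.} If two finite pointed models over $\mathbf{K}$ agree on all formulas of $\LD$ of the form $\D_H\varphi$, then they agree on $\Box p$.
\end{quote}
The \emph{depth} of $\Box$ is the least $d$ such that any two finite pointed models over $\mathbf{K}$ related by $\equiv_d$ agree on $\Box p$. It is $\infty$ if there is no such $d$.
\end{defi}

Supervenience says that the group has no source of information other than its members. It excludes, for example, letting an inconsistent group believe exactly the truth. It admits standard, cautious, general and common belief. More generally, since equivalent worlds of finite models are collectively bisimilar \citep[in the sense of][]{Roelofsen2007}, it admits every normal modality defined by a Boolean combination of formulas $\D_H\psi(p)$ with $\psi$ invariant under collective bisimulation.

Note that if $\Box p$ is equivalent on $\mathbf{K}$ to a formula of modal depth $d$, built with standard, cautious or bold modalities, then $\Box$ has depth at most $d$.

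\begin{defi}[Doxastic properties]
A notion is called as indicated when the condition holds at every world $w$ of every frame in its class.
\begin{center}
\begin{tabular}{ll}
\toprule
\emph{consistent} & $\CB(w)\neq\emptyset$\\
\emph{positively introspective} & $u\in\CB(w)$ implies $\CB(u)\subseteq\CB(w)$\\
\emph{negatively introspective} & $u\in\CB(w)$ implies $\CB(u)\supseteq\CB(w)$\\
\emph{conservative} & $C_A(w)\neq\emptyset$ implies $\CB(w)=C_A(w)$\\
\emph{unanimous} & $\CB(w)\subseteq\bigcup_{a\in A}C_a(w)$\\
\emph{$\Q$-unanimous} & $\CB(w)\subseteq\bigcup_{Q\in\Q}C_Q(w)$\\
\bottomrule
\end{tabular}
\end{center}
It is \emph{proper} if it has the first three properties, that is, if it is KD45.
\end{defi}

A $\Q$-unanimous notion accepts what every quorum believes distributively. For $\Q_f$, the condition says that no world in $\CB(w)$ is ruled out by more than $f$ agents. By considering valuations that make $p$ false at a single world, one sees that this is equivalent to the \emph{quota principle}: whatever $f+1$ agents believe, the group believes.

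\smallskip

Supervenience will mostly be used through the next lemma. A \emph{morphism} from $F$ to $F'$ is a map $h:W\to W'$ with $h[C_H(w)]=C_H(h(w))$ for all $H$ and $w$. Automorphisms and inclusions of generated subframes are examples.

\begin{lemm}\label{lem:morphism}
Let $\Box$ be a notion on $\mathbf{K}$, and let $F,F'\in\mathbf{K}$ be finite.
\begin{enumerate}
\item If $h$ is a morphism from $F$ to $F'$, then $h[\CB(w)]=\CB(h(w))$.
\item If $C_H(w)=C_H(w')$ in $F$ for all $H$, then $\CB(w)=\CB(w')$.
\end{enumerate}
\end{lemm}
\begin{proof}
For (1), take $X\subseteq W'$. Make $p$ true exactly on $X$ in $F'$ and on $h^{-1}[X]$ in $F$, with the other atoms false. By induction on formulas, $w$ and $h(w)$ agree on $\LD$, so they agree on $\Box p$. Thus $h[\CB(w)]\subseteq X$ iff $\CB(h(w))\subseteq X$, for every $X$. For (2), the worlds $w$ and $w'$ agree on all formulas $\D_H\varphi$, and hence on $\Box p$, under every valuation.
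\end{proof}

\section{Group belief on arbitrary frames}\label{sec:all}

The theorem below makes two claims about the class of all frames. The first is that the loss of negative introspection is not peculiar to cautious distributed belief: every consistent and conservative notion suffers it. The second is that replacing conservativity with unanimity leads to a form of dictatorship. Call an agent $d$ \emph{informed} at $w$ if she is certain and right about what everybody believes, that is, if $C_b(u)=C_b(w)$ for all $u\in C_d(w)$ and $b\in A$.

\begin{theo}\label{thm:all}
Let $\Box$ be a notion on the class of all frames.
\begin{enumerate}
\item If $\Box$ is consistent and negatively introspective, it is not conservative.
\item If $\Box$ is proper and unanimous, there is an agent $d$ such that, for every finite frame $F$ and world $w$,
\begin{enumerate}[label=\textup{(\alph*)}]
\item if $F$ is reflexive, then $\CB(w)=C_d(w)$;
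\item if $d$ is informed at $w$, then $\CB(w)\subseteq C_d(w)$.
\end{enumerate}
\end{enumerate}
\end{theo}
\begin{proof}
Given a finite pointed frame $(F_a,w_a)$ for each agent $a$, their \emph{join} is the disjoint union of the $F_a$ together with a new world $r$ with $C_a(r):=C_a(w_a)$. This is a frame. By Lemma~\ref{lem:morphism}, at worlds of $F_a$ the function $\CB$ is the same in the join as in $F_a$. Also $r\notin\CB(r)$, since the truth value of $p$ at $r$ affects no formula $\D_H\varphi$.

\smallskip\noindent\textbf{(1)} Let $F_a$ have two worlds, with $R_a$ universal and every other relation the identity. In the join, $\CB(r)$ contains a world $x$ of some $F_a$. Exchanging $x$ with the other world $x'$ of $F_a$ is an automorphism, so $x'\in\CB(r)$ as well. Negative introspection gives $x'\in\CB(x)$, whereas $C_A(x)=\set{x}$.

\smallskip\noindent\textbf{(2)} Suppose that each agent $a$ has a counterexample $(F_a,w_a)$ to (a) or to (b).

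A counterexample $(F,w)$ to (a) can be chosen so that the automorphisms preserving $C_a(w)$ act transitively on it. Indeed, let $\Gamma$ be the set of all permutations of $W$, and let $\Gamma_b$ be the subgroup preserving each $R_b$-class. Make $\Gamma$ a reflexive frame by $C_b(\gamma):=\Gamma_b\gamma$. The orbit of a world $x$ under $\bigcap_{b\in H}\Gamma_b$ is $C_H(x)$, as transpositions show, so $\gamma\mapsto\gamma(w)$ is a morphism to $F$. By Lemma~\ref{lem:morphism}, $(\Gamma,\mathrm{id})$ is again a counterexample. Right multiplications by members of $\Gamma_a$ are the required automorphisms.

Now form the join and take $x\in\CB(r)$. By unanimity, $x\in C_a(w_a)$ for some $a$. By introspection $\CB(r)=\CB(x)$, and this set lies in $F_a$. By unanimity at $r$ again,
\[
  \CB(x)=\CB(r)\subseteq C_a(w_a).
\]
If $(F_a,w_a)$ was chosen against (b), then $\CB(w_a)=\CB(x)$ by Lemma~\ref{lem:morphism}(2), a contradiction. If it was chosen against (a), its automorphisms preserving $C_a(w_a)$ extend to the join, fixing $r$. Hence $\CB(r)=C_a(w_a)$. This set contains $w_a$, so $\CB(w_a)=\CB(r)=C_a(w_a)$, again a contradiction.
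\end{proof}

Both arguments rest on the world $r$, where every agent is mistaken. The next section shows that they have to.

\section{Lucid distributed belief}\label{sec:lucid}

\subsection{Semantic interpretation}

Suppose that the group, on finding itself inconsistent, lets some subgroup speak for it. That subgroup may itself believe that the group is consistent, and so it may be wrong about who is speaking. The remedy is to consult subgroups in a fixed order and to tell each one that its turn has come. A subgroup that considers this impossible passes. The first one that does not pass speaks, and it does so in the light of what it has been told.

\begin{defi}[Lucid distributed belief]
A \emph{ranking} is a sequence $L=(H_1,\dots,H_r)$ of distinct groups. Define
\[
  \rho_0:=\top,\qquad \rho_i:=\rho_{i-1}\land\D_{H_i}\lnot\rho_{i-1}\quad(1\leq i\leq r).
\]
The group $H_i$ \emph{speaks} at $w$ if $\rho_{i-1}\land\lnot\rho_i$ holds there. Put
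\[
  C^L(w):=\begin{cases}C_{H_i}(w)\cap\ext{\rho_{i-1}} & \text{if $H_i$ speaks at $w$,}\\ \emptyset & \text{if no group speaks at $w$,}\end{cases}
\]
and let $\M,w\vDash\D^L\varphi$ iff $C^L(w)\subseteq\ext{\varphi}$.
\end{defi}

The formula $\rho_i$ says that the first $i$ groups pass. It implies $\rho_{i-1}$, so at most one group speaks at a world. It contains no atoms, so $C^L$ depends on the frame only. Write $L^*$ for the ranking of all groups by decreasing size, with ties broken lexicographically.

\begin{exam}\label{exa:five}
Let $n\geq3$, and fix two agents $b$ and $c$. Consider the frame with worlds $w,x_0,x_1,y_0,y_1$ in which $b$ and $c$ have the conjecture sets below, and the other agents have the universal relation.
\[
\begin{array}{cccc}
\toprule
 & w & x_i & y_i\\
\midrule
C_b & \set{x_0,x_1} & \set{x_0,x_1} & \set{y_i}\\
C_c & \set{y_0,y_1} & \set{x_i} & \set{y_0,y_1}\\
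\bottomrule
\end{array}
\]
The only errors are those of $b$ and $c$ at $w$, and $A$ is inconsistent only there. The maximally consistent groups at $w$ are $A\setminus\set{b}$ and $A\setminus\set{c}$, and both rule out $w$. Hence $w$ satisfies $\D_A\bot\land\D^\forall_A\lnot\D_A\bot$: the cautious way of handling the conflict yields the belief that there is no conflict.

Under $L^*$, on the other hand, $\ext{\rho_1}=\set{w}$. At $w$ every group containing $b$ or $c$ passes when its turn comes, $A\setminus\set{b,c}$ speaks, and $C^{L^*}(w)=\set{w}$.
\end{exam}

\subsection{Preserving doxastic properties}

Lucid distributed belief is always introspective, and it is consistent as soon as one of the ranked groups is correct.

\begin{theo}\label{thm:lucid}
Let $L=(H_1,\dots,H_r)$ be a ranking. On the class of all frames,
\begin{enumerate}
\item $\D^L$ is a notion of depth at most $r$, and
$\vDash\D^L\varphi\leftrightarrow\bigwedge_{i=1}^r\big(\rho_{i-1}\to\D_{H_i}(\rho_{i-1}\to\varphi)\big)$;
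\item $\D^L$ is positively and negatively introspective;
\item if $H_j\subseteq\Cor(w)$, then some $H_i$ with $i\leq j$ speaks at $w$, and $\emptyset\neq C^L(w)\subseteq C_{H_i}(w)$;
\item if $H_1=A$, then $\D^L$ is conservative.
\end{enumerate}
\end{theo}
\begin{proof}
(1) If $H_i$ does not speak at $w$, then either $\lnot\rho_{i-1}$ or $\D_{H_i}\lnot\rho_{i-1}$ holds, so the $i$th conjunct is true. If it speaks, the conjunct says that $C^L(w)\subseteq\ext{\varphi}$. As $\rho_i$ has modal depth $i$, this makes $\D^Lp$ a Boolean combination of formulas $\D_H\psi$ of modal depth at most $r$.

(2) Let $u\in C^L(w)$, with $H_i$ speaking at $w$. Then $u$ satisfies $\rho_{i-1}$, and $C_{H_i}(u)=C_{H_i}(w)$ meets $\ext{\rho_{i-1}}$. So $H_i$ speaks at $u$ too, and $C^L(u)=C^L(w)$.

(3) Since $w\in C_{H_j}(w)$, the formulas $\rho_{j-1}$ and $\D_{H_j}\lnot\rho_{j-1}$ cannot both hold at $w$. Let $i\leq j$ be least such that $\rho_i$ fails at $w$. Then $H_i$ speaks, and the failure of $\D_{H_i}\lnot\rho_{i-1}$ means that $C^L(w)\neq\emptyset$.

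(4) If $C_A(w)\neq\emptyset$, then $H_1$ speaks at $w$, and $\ext{\rho_0}=W$.
\end{proof}

One ranking serves all bounds on the number of errors at once. Despite its length, it is easy to evaluate in a given frame.

\begin{coro}\label{cor:star}
The notion $\D^{L^*}$ is conservative and both positively and negatively introspective on all frames. At every world where at most $f<n$ agents are mistaken, it is consistent and accepts whatever $f+1$ agents believe. On a finite frame, $C^{L^*}$ is computable in time polynomial in $n$ and $|W|$.
\end{coro}
\begin{proof}
Apply Theorem~\ref{thm:lucid}, with $H_j=\Cor(w)$ in (3); the group that speaks then has at least $n-f$ members. For the last claim, suppose $H_i$ speaks at $w$ and take $u\in C^{L^*}(w)$. Then $H_i\subseteq\Cor(u)$ and $H_i$ speaks at $u$. Larger groups come earlier, so (3) forces $H_i=\Cor(u)$. Deleting from a ranking the groups that speak nowhere does not change the outcome. So only the at most $|W|$ groups of the form $\Cor(u)$ have to be consulted.
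\end{proof}

If consistency everywhere is preferred to introspection everywhere, one can fall back on $\D^\forall_A$ at the worlds where no group speaks. No set $C^{L^*}(w)$ contains such a world, so both introspection properties still hold wherever some agent is correct. By Theorem~\ref{thm:all}(1), one of the two has to be given up somewhere.

\subsection{Relationship between lucid and cautious distributed belief}

In Example~\ref{exa:five}, the group that speaks is not maximally consistent. The next proposition shows that this departure from the cautious approach is forced as soon as two agents can be mistaken.

\begin{prop}\label{pro:cautious}
Let $1\leq f<n$. There is a proper and conservative notion on $f$-frames validating $\D^\forall_Ap\to\Box p$ if and only if $f=1$.
\end{prop}
\begin{proof}
On $1$-frames, the group that speaks under $L^*$ is either $A$ or, if $A$ is inconsistent, a consistent group of size $n-1$. It is therefore maximally consistent, and $\D^{L^*}$ is as required. For $f\geq2$, the frame of Example~\ref{exa:five} is an $f$-frame. There the validity and consistency give $\emptyset\neq\CB(w)\subseteq\set{x_0,x_1,y_0,y_1}$; say $x_0\in\CB(w)$. Exchanging $x_0$ and $x_1$ is an automorphism, so $x_1\in\CB(w)=\CB(x_0)$. But $C_A(x_0)=\set{x_0}$, against conservativity.
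\end{proof}

\section{The depth of introspective group belief}\label{sec:depth}

\subsection{The main result}

On $\Q$-frames it is easy to be consistent, conservative and $\Q$-unanimous. Taking $C_A(w)$ when it is non-empty, and $\bigcup_{Q\in\Q}C_Q(w)$ otherwise, gives a notion of depth one. Lucid distributed belief adds introspection, but it spends one level of modal depth on each quorum. The main result is that not a single level can be saved, whatever the method.

\begin{theo}\label{thm:depth}
Let $\Q$ be a quorum system with $m$ quorums, and let $\Box$ be a consistent and $\Q$-unanimous notion on $\Q$-frames.
\begin{enumerate}
\item If $\Box$ is conservative and negatively introspective, its depth is at least $m+1$.
\item If no quorum is a singleton and $\Box$ is positively or negatively introspective, its depth is at least $m$.
\end{enumerate}
Both bounds are attained by proper notions definable in $\LD$. In particular, for $1\leq f<n$, the least depth of a proper and conservative notion on $f$-frames that accepts whatever $f+1$ agents believe is $\binom nf+1$.
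\end{theo}

By Theorem~\ref{thm:lucid}, the bounds are attained by the rankings $(A,Q_1,\dots,Q_m)$ and $(Q_1,\dots,Q_m)$, for any enumeration of $\Q$. The two lower bounds are proved together. Fix $\Q$ and $\Box$, and put $\eps:=1$ in case (1) and $\eps:=0$ in case (2). The aim is to show that the depth is at least $m+\eps$.

Call a group \emph{small} if it is included in two different quorums, or if it is a singleton that is not a quorum. A group that is not small is \emph{medium} if it is included in a quorum (which is then unique), and \emph{large} otherwise. Subgroups of small groups are small, quorums are medium, and $A$ is large. Of $\Q$-unanimity, the proof will use only the consequence
\begin{equation}\tag{U}\label{eq:U}
  \CB(w)\subseteq\bigcup\set{C_H(w)\mid H\text{ is not small}}.
\end{equation}

Here is the plan. In a situation where all quorums look alike, introspection forces the notion to follow just one of them. That quorum is then disqualified, by giving it a conjecture set the notion cannot follow, and the notion has to choose again. From the second step on, the chosen quorum is disqualified by making it believe that the situation is the previous one, in which it was \emph{not} chosen. Each change is thus visible only one modal level deeper than the change before it, and yet the notion has to react to every one of them.

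\subsection{Pseudo-frames}

It will be convenient to specify the conjecture sets of groups directly, as is customary in completeness proofs for distributed knowledge \citep{FHV1992}.

\begin{defi}[Pseudo-frame]
A \emph{pseudo-frame} consists of a finite non-empty set $W$, a function $C_H:W\to\wp(W)$ for each group $H$, and a \emph{colour} $c(w)\subseteq A$ for each $w\in W$, such that
\begin{enumerate}[label=(P\arabic*)]
\item $u\in C_H(w)$ implies $C_H(u)=C_H(w)$;
\item $H\subseteq J$ implies $C_J(w)\subseteq C_H(w)$;
\item $C_{\set a}(w)\neq\emptyset$ for each $a\in A$;
\item $c(w)$ includes a quorum, and $w\in C_H(w)$ iff $H\subseteq c(w)$.
\end{enumerate}
Truth of formulas and morphisms are defined as for frames.
\end{defi}

\begin{lemm}\label{lem:cover}
Every pseudo-frame is the image of a finite $\Q$-frame under a morphism.
\end{lemm}
\begin{proof}
See the appendix.
\end{proof}

This allows $\Box$ to be extended to pseudo-frames. Given such a morphism $\pi$, put $\CB(\pi(v)):=\pi[\CB(v)]$. The outcome depends on neither $\pi$ nor $v$. Indeed, if $\pi(v)=\pi'(v')$, then $v$ and $v'$ agree on $\LD$ under the pullbacks of any valuation. So, by supervenience, $\pi[\CB(v)]\subseteq X$ iff $\pi'[\CB(v')]\subseteq X$, for every $X$.

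The world $\pi(v)$ agrees with $v$ on $\LD$ and on $\Box p$. Hence supervenience, any bound on the depth, and Lemma~\ref{lem:morphism} hold for pseudo-frames too. Consistency, each form of introspection, conservativity and \eqref{eq:U} are inherited by taking images under $\pi$.

\subsection{The test structure}

A \emph{history} is a possibly empty sequence $s$ of fewer than $m$ distinct quorums, to be thought of as those disqualified so far. Write $s|j$ for its prefix of length $j$. The pseudo-frame $T$ has three kinds of worlds:
\begin{itemize}
\item a world $g$, of colour $A$;
\item a \emph{main} world $(s,P)$, of colour $P$, for each history $s$ and quorum $P$ not in $s$;
\item three \emph{final} worlds $u_t,u'_t,v_t$ for each history $t$ of length $m-1$, whose colour is the quorum missing from $t$.
\end{itemize}
For a history $s$ and a quorum $Q$, define
\[
N_Q(s):=\begin{cases}
\set{(s,Q)} & \text{if $Q$ is not in $s$,}\\
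\set{g} & \text{if $Q$ is the first entry of $s$ and $\eps=1$,}\\
\emptyset & \text{if $Q$ is the first entry of $s$ and $\eps=0$,}\\
\set{(s|(i-2),\,Q)} & \text{if $Q$ is the $i$th entry of $s$ and $i\geq2$.}
\end{cases}
\]
The conjecture sets of a quorum $Q$ are $C_Q(g):=\set g$ and $C_Q(s,P):=N_Q(s)$, and at final worlds
\[
\begin{array}{ll}
C_Q(u_t)=C_Q(u'_t):=N_Q(t),\quad C_Q(v_t):=N_Q(t|(m-2)) & \text{if $Q$ is in $t$,}\\[2pt]
C_Q(u_t)=C_Q(u'_t)=C_Q(v_t):=\set{u_t,u'_t,v_t} & \text{otherwise.}
\end{array}
\]
A medium group has the same conjecture sets as the quorum including it. A small group $H$ has $C_H(w):=\set{x\mid H\subseteq c(x)}$ at every $w$. A large group $H$ has $C_H(g):=\set g$, and $C_H(w):=\emptyset$ for $w\neq g$.

\begin{lemm}\label{lem:T}
$T$ is a pseudo-frame.
\end{lemm}
\begin{proof}
See the appendix.
\end{proof}

Two features of $T$ will be used repeatedly. First, \eqref{eq:U} becomes $\CB(w)\subseteq\bigcup_{Q\in\Q}C_Q(w)$. Second, each small or large group has the same conjecture set at all worlds other than $g$, so only quorums matter when comparing such worlds.

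\subsection{Every notion ranks the quorums}

The first step shows that the group can consider another main world possible only if, at that world, the group is certain of it.

\begin{lemm}\label{lem:certain}
Let $w\neq g$ be a world of $T$. Then
\begin{enumerate}
\item $g\notin\CB(w)$;
\item if $x\in\CB(w)$ is a main world and $x\neq w$, then $\CB(x)=\set x$.
\end{enumerate}
\end{lemm}
\begin{proof}
Define a structure $\widetilde T$ on $T\times\Z_3$ by $c(z,i):=c(z)$ and $C_H(z,i):=C_H(z)\times I$, where
\[
I:=\begin{cases}
\Z_3 & \text{if $H$ is small, or $H$ is medium and $C_H(z)=\set g$,}\\
\set{i} & \text{otherwise, if $z\in C_H(z)$,}\\
\set{i+1} & \text{otherwise.}
\end{cases}
\]
This is a pseudo-frame. Conditions (P1), (P3) and (P4) follow directly from those for $T$. For (P2), note that small groups always use $\Z_3$, that medium groups within one quorum are treated alike, and that large groups have non-empty conjecture sets only at the worlds $(g,i)$, where all other groups use $\Z_3$. The projection onto $T$ is a morphism, so it maps $\CB(z,i)$ onto $\CB(z)$.

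(1) If $\eps=0$, then $g$ is in no set $C_Q(w)$, and \eqref{eq:U} applies. Let $\eps=1$ and suppose $g\in\CB(w)$. Then $\CB(w,0)$ contains some $(g,i)$. Every permutation of the three worlds $(g,i)$ is an automorphism of $\widetilde T$, so it contains all three. Negative introspection gives $(g,1)\in\CB(g,0)$, whereas conservativity gives $\CB(g,0)=\set{(g,0)}$.

(2) In $T$, a set $C_Q(z)$ containing a main world is a singleton. So \eqref{eq:U} in $\widetilde T$ yields, for all $z\neq g$ and all main worlds $y$,
\begin{equation}\label{eq:shift}
  (y,j)\in\CB(z,i)\quad\text{implies}\quad j=\begin{cases}i&\text{if }y=z,\\ i+1&\text{if }y\neq z.\end{cases}
\end{equation}
Suppose $y\in\CB(x)$ with $y\neq x$. By \eqref{eq:U} and (1), $y$ is a main world.

If $\Box$ is positively introspective, use \eqref{eq:shift} to get $(x,1)\in\CB(w,0)$ and $(y,2)\in\CB(x,1)$. Then $(y,2)\in\CB(w,0)$, against \eqref{eq:shift}.

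If $\Box$ is negatively introspective, then $x\in\CB(x)$. By \eqref{eq:shift}, both $(x,0)$ and $(y,1)$ are in $\CB(x,0)$. Then $(x,0)\in\CB(y,1)$, again against \eqref{eq:shift}.

Thus $\CB(x)\subseteq\set x$, and consistency gives equality.
\end{proof}

One can now read off the order in which $\Box$ chooses the quorums.

\begin{lemm}\label{lem:ranking}
There is an enumeration $Q_1,\dots,Q_m$ of $\Q$ such that, for every $0\leq k<m$ and with $s_k:=(Q_1,\dots,Q_k)$,
\begin{enumerate}
\item $N_Q(s_k)\cap\CB(w)=\emptyset$ for every $Q$ in $s_k$ and every $w\neq g$;
\item $\CB(s_k,P)=\set{(s_k,Q_{k+1})}$ for every $P$ not in $s_k$.
\end{enumerate}
\end{lemm}
\begin{proof}
Suppose that $Q_1,\dots,Q_k$ have been chosen and that (2) holds below $k$. For $Q=Q_1$, item (1) follows from Lemma~\ref{lem:certain}(1). For $Q=Q_i$ with $2\leq i\leq k$, the only member of $N_Q(s_k)$ is $x=(s_{i-2},Q_i)$, and $\CB(x)=\set{(s_{i-2},Q_{i-1})}$. So $x\notin\CB(x)$, and Lemma~\ref{lem:certain}(2) shows that $x\notin\CB(w)$ for the other $w\neq g$ as well.

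For (2), the worlds $(s_k,P)$ all have the same conjecture sets. By Lemma~\ref{lem:morphism}(2), they share one non-empty set $X=\CB(s_k,P)$. By \eqref{eq:U} and (1), every member of $X$ is itself of the form $(s_k,Q)$. If $X$ had two members $w\neq x$, then $x\in\CB(w)$ and $\CB(x)=X\neq\set x$, against Lemma~\ref{lem:certain}(2). So $X=\set{(s_k,Q)}$ for a single $Q$ not in $s_k$, and this is $Q_{k+1}$.
\end{proof}

\subsection{Consecutive histories look alike}

Fix the enumeration just obtained. Call a valuation on $T$ \emph{uniform} if all atoms other than $p$ are false everywhere, the value of $p$ at a main world depends only on its colour, and its value at $g$ is that of the main worlds of colour $Q_1$.

\begin{lemm}\label{lem:alike}
Under a uniform valuation, $N_Q(s_k)\approx_d N_Q(s_{k+1})$ for every quorum $Q$, every $0\leq k\leq m-2$ and every $0\leq d<k+\eps$.
\end{lemm}
\begin{proof}
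By induction on $d$, for all $k$ at once. Uniformity and, if $d>0$, the inductive hypothesis give
\begin{equation}\label{eq:alike}
  (s_l,P)\equiv_d(s_{l+1},P)\quad\text{if $0\leq l\leq m-2$, $d\leq l+\eps$ and $P$ is not in $s_{l+1}$.}
\end{equation}
Now let $d<k+\eps$. There are four cases.
\begin{itemize}
\item If $Q$ is in $s_k$, the two sets are equal.
\item If $Q$ is not in $s_{k+1}$, they are $\set{(s_k,Q)}$ and $\set{(s_{k+1},Q)}$. Use \eqref{eq:alike} with $l=k$.
\item If $Q=Q_{k+1}$ and $k\geq1$, they are $\set{(s_k,Q)}$ and $\set{(s_{k-1},Q)}$. Use \eqref{eq:alike} with $l=k-1$.
\item If $Q=Q_1$ and $k=0$, then $\eps=1$ and $d=0$. The sets are $\set{(s_0,Q_1)}$ and $\set g$, whose members agree on atoms.\qedhere
\end{itemize}
\end{proof}

All the pieces are now in place.

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Suppose that the depth of $\Box$ is at most $e:=m-1+\eps$; note that $e\geq1$. Let $u,u',v$ be the final worlds of the history $s_{m-1}$, which have colour $Q_m$, and put $Y:=\set{u,u',v}$. Every conjecture set of $T$ either includes $Y$ or is disjoint from it. By Lemma~\ref{lem:alike} with $k=m-2$, every uniform valuation satisfies
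\begin{equation}\label{eq:final}
  C_H(u)=C_H(u')\approx_d C_H(v)\quad\text{for all $H$ and all $0\leq d\leq e-2$.}
\end{equation}

\emph{Step 1: $\CB(v)\cap Y=\emptyset$.} Take the uniform valuation making $p$ false exactly at the worlds of colour $Q_m$. The members of $Y$ agree on atoms, so by \eqref{eq:final} they are related by $\equiv_{e-1}$. Compare $v$ with $z:=(s_{m-2},Q_m)$. They agree on atoms and on the conjecture set of every quorum but $Q_m$, for which they have $Y$ and $\set z$. For $d\leq e-1$, the relation $v\equiv_dz$ thus implies $Y\approx_d\set z$ and hence $v\equiv_{d+1}z$. So $v\equiv_ez$. By Lemma~\ref{lem:ranking}(2), $\CB(z)=\set{(s_{m-2},Q_{m-1})}$. Therefore $\Box p$ holds at $z$, and hence at $v$, which proves the claim.

\emph{Step 2: $\CB(u)=\set{u,u'}$.} By \eqref{eq:U} and Lemma~\ref{lem:ranking}(1), $\CB(u)\subseteq Y$. Suppose $v\in\CB(u)$. Positive introspection would give $\emptyset\neq\CB(v)\subseteq Y$, and negative introspection would give $v\in\CB(v)$. Both contradict Step~1, so $\emptyset\neq\CB(u)\subseteq\set{u,u'}$. Finally, $u$ and $u'$ have the same conjecture sets, and exchanging them is an automorphism. By Lemma~\ref{lem:morphism}, $\CB(u)$ is invariant under this exchange.

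\emph{Step 3: a contradiction.} Let $\M_1$ make $p$ false only at $v$, and let $\M_2$ make it false only at $u'$, with all other atoms false. Both valuations are uniform. By Step~2, $\Box p$ holds at $(\M_1,u)$ and fails at $(\M_2,u)$.

Let $x\mapsto\bar x$ exchange $u'$ and $v$ and fix all other worlds. We claim that, for $0\leq d\leq e-1$ and all $x$ and $H$,
\[
  \text{(i) } (\M_1,x)\equiv_d(\M_2,\bar x),\qquad
  \text{(ii) } C_H(x)\text{ in }\M_1\ \approx_d\ C_H(x)\text{ in }\M_2 .
\]
Item (i) is clear for $d=0$. For any $d$, (i) implies (ii), because conjecture sets are closed under the exchange. For $d\leq e-2$, we have $C_H(x)\approx_d C_H(\bar x)$ in $\M_2$ by \eqref{eq:final}, so (ii) for $d$ implies (i) for $d+1$. This proves the claim.

Since $p$ is true at $u$ in both models, (ii) for $d=e-1$ gives $(\M_1,u)\equiv_e(\M_2,u)$. This contradicts the assumption on the depth.
\end{proof}

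\subsection{Two consequences}

A ranking does not treat the agents alike, and one might hope to do without it. Lemma~\ref{lem:ranking}, which makes no assumption on depth, rules this out. Call a permutation $\theta$ of $A$ a \emph{symmetry} of a notion on $f$-frames if replacing each $R_a$ with $R_{\theta(a)}$ never changes $\CB$.

\begin{coro}\label{cor:symmetry}
Let $1\leq f<n$. A proper and conservative notion on $f$-frames that accepts whatever $f+1$ agents believe has no symmetry other than the identity.
\end{coro}
\begin{proof}
Let $\theta$ be a symmetry, and take $\Q=\Q_f$ and $\eps=1$. A morphism remains one when the agents are renamed on both sides, so $\theta$ is a symmetry on pseudo-frames too. Applying $\theta$ to all quorums in the name of a world gives a bijection $h$ of $T$ with $h[C_H(w)]=C_{\theta H}(h(w))$. This is a morphism from $T$ to its renamed copy, so $h[\CB(w)]=\CB(h(w))$. If $\theta$ fixes $Q_1,\dots,Q_k$, then taking $w=(s_k,Q_{k+1})$ and using Lemma~\ref{lem:ranking}(2) shows that it fixes $Q_{k+1}$. So $\theta$ fixes every group of size $n-f$, and hence every agent.
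\end{proof}

One might also suspect that the exponential cost comes from using the lowest safe quota. It remains when fewer than a third of the agents are mistaken and only majorities have to be followed.

\begin{coro}\label{cor:majority}
Let $n=3f+1$. Every consistent and positively or negatively introspective notion on $f$-frames that accepts whatever more than $n/2$ agents believe has depth at least $2^{\Omega(n)}$.
\end{coro}
\begin{proof}
Put $k:=2f+1$. By Hoeffding's inequality for sampling without replacement \citep{Hoeffding1963}, a random group of size $k$ meets a given one in at least $k(k/n+t)$ agents with probability at most $\exp(-2kt^2)$, for $t>0$. Take $t=n/(2k)-k/n$, which tends to $1/12$. A greedy choice then gives a system $\Q$ of $2^{\Omega(n)}$ groups of size $k$, any two of which share fewer than $n/2$ agents.

Every $\Q$-frame is an $f$-frame. By the assumption on majorities, each world in $\CB(w)$ lies in $C_H(w)$ for some $H$ with at least $n/2$ members, and such an $H$ is not small. So the restriction of the notion to $\Q$-frames satisfies \eqref{eq:U}, and the proof of Theorem~\ref{thm:depth}(2) applies.
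\end{proof}

\section{Summary and further work}\label{sec:end}

This paper has asked whether distributed belief can be kept from collapsing without ceasing to be belief. For notions in the sense of Definition~\ref{def:notion}, and with at most $f\geq1$ of the $n$ agents mistaken at each world, a proper and conservative notion exists if and only if $f<n$. The table shows, for $f<n$, the least depth of a conservative notion that accepts whatever $f+1$ agents believe.
\begin{center}
\begin{tabular}{lcl}
\toprule
\textbf{Further requirement} & \textbf{Least depth} & \textbf{Attained by}\\
\midrule
introspection & $1$ & standard distributed belief\\
consistency & $1$ & falling back on all quorums\\
both & $\binom nf+1$ & lucid distributed belief\\
\bottomrule
\end{tabular}
\end{center}
A notion in the last row has no non-trivial symmetry and, for $f\geq2$, it cannot retain all cautious distributed beliefs.

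The results also bear on the search, proposed by \citet{LVA2024}, for actions that \emph{resolve} distributed belief in the style of \citet{AW2017}. If some agent is correct at each world, then giving every agent the conjecture sets $C^{L^*}$ produces a KD45 frame in which $C^{L^*}$ interprets common belief. Conversely, a supervenient operation on frames that leaves all agents with one KD45 relation is a proper notion, so the negative results apply to it.

Some questions remain. If the quota principle is weakened to unanimity, then ranking $A$ and $f+1$ singletons gives depth at most $f+2$ on $f$-frames; Theorem~\ref{thm:depth} shows this to be optimal for $f=n-1$, and the other cases are not settled here. For a single notion with the properties in Corollary~\ref{cor:star}, the least depth lies between $\binom{n}{\lfloor n/2\rfloor}+1$ and $2^n-1$. Finally, the lower bounds do not cover notions that depend on the valuation, nor those that, like bold distributed belief, have only neighbourhood semantics.

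\appendix
\section{Appendix}

\subsection*{Proof of Lemma~\ref{lem:cover}}

The idea, that of additive secret sharing, is to split each group's conjecture set into shares held by its members. Choose an integer $N$ and an injection $\kappa:\wp(W)\to\Z_N$. The worlds of the frame are the pairs $(w,x)$, where $w\in W$ and $x$ assigns an element $x_{J,a}\in\Z_N$ to each group $J$ and each $a\in J$, subject to
\[
  \sum_{a\in J}x_{J,a}=\kappa(C_J(w))\qquad\text{for every group $J$.}
\]
Put $(w,x)R_a(u,y)$ iff $u\in C_{\set a}(w)$ and $x_{J,a}=y_{J,a}$ for all $J\ni a$. These relations are transitive and Euclidean by (P1). The projection $(w,x)\mapsto w$ is onto, and it is a morphism by the two arguments below.

Suppose $(u,y)\in C_H(w,x)$. Then $x_{H,a}=y_{H,a}$ for all $a\in H$, so $C_H(u)=C_H(w)$ by the injectivity of $\kappa$. For each $a\in H$ we have $u\in C_{\set a}(w)=C_{\set a}(u)$, so $H\subseteq c(u)$ by (P4). By (P4) again, $u\in C_H(u)=C_H(w)$.

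Conversely, take $(w,x)$ and $u\in C_H(w)$. For $J\subseteq H$, conditions (P2) and (P1) give $C_J(u)=C_J(w)$; keep the shares $x_{J,a}$. For every other $J$, change the share of one agent in $J\setminus H$ so that the sum becomes $\kappa(C_J(u))$. The resulting $y$ satisfies $(u,y)\in C_H(w,x)$.

Seriality now follows from (P3). Finally, $\Cor(w,x)=c(w)$ by (P4), so the frame is a $\Q$-frame.\qed

\subsection*{Proof of Lemma~\ref{lem:T}}

For a quorum $Q$, every non-empty set $C_Q(w)$ is $\set g$, or the singleton of a main world of colour $Q$, or a triple $\set{u_t,u'_t,v_t}$ of colour $Q$. In each case it is the $Q$-conjecture set of each of its members. This gives (P1) for medium groups; for small and large groups (P1) is immediate. It also shows that, for every group $J$, the colour of each member of $C_J(w)$ includes $J$.

For (P2), let $H\subseteq J$. If $H$ is small, use the last remark. If $H$ is not small, neither is $J$. Then either both are medium and lie in the same quorum, so that $C_J=C_H$, or $J$ is large. In the latter case $C_J(w)$ is empty unless $w=g$, and $g\in C_H(g)$.

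For (P3), a singleton that is not a quorum is small, so its conjecture sets contain $g$. A singleton can be a quorum only when $\eps=1$, and then no set $C_Q(w)$ is empty.

For (P4), every colour is a quorum or $A$, and it has been shown that $w\in C_H(w)$ implies $H\subseteq c(w)$. Conversely, $g\in C_H(g)$ for all $H$. If $w\neq g$ and $H\subseteq c(w)$, then $H$ is small, or it is medium with quorum $c(w)$. In both cases $w\in C_H(w)$ by definition.\qed

\end{document}
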